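\documentclass[11pt]{article}

\usepackage{times}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[a4paper, total={6.5in, 9in}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Etr}{\mathcal{E}_{train}}
\newcommand{\Egen}{\mathcal{E}_{gen}}
\newcommand{\toP}{\xrightarrow{P}}
\newcommand{\se}{\sigma_\epsilon}

\title{Random Features with Convex Regularization:\\
A Short Proof of the Precise Asymptotic Learning Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bosch, Panahi, \"Ozcelikkale and Dubhashi showed that random feature regression with a separable strongly convex regularizer, or with the $\ell_1$ regularizer, is described asymptotically by an optimization over four scalars. Their proof joins a universality theorem to two applications of the convex Gaussian min-max theorem. We give a short, self-contained proof that needs neither tool. It rests on one statement, which eliminates a random design from a regularized least squares problem and is proved by adding the rows one at a time. We apply this statement twice, first to the data and then to the weights. The $\ell_1$ case follows by adding two optimality conditions. No smoothness of the activation is needed beyond Lipschitz continuity.
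\end{abstract}

\section{Introduction}

Random feature (RF) regression \cite{RR} is one of the few nonlinear models whose learning curves can be computed exactly when the numbers of samples, features and inputs grow proportionally. For ridge regularization, random matrix theory suffices \cite{MM}. For other separable regularizers, Bosch, Panahi, \"Ozcelikkale and Dubhashi \cite{BPOD} expressed the curves through a four-dimensional optimization. This is their Theorem~1, made precise in their Theorem~5 (strongly convex regularizers) and Theorem~6 ($\ell_1$).

Their proof has three parts. First, the features are replaced by Gaussian ones by adapting the universality theorem of Hu and Lu \cite{HL}, which rests on a central limit theorem for random features and on sup-norm bounds for leave-one-out solutions. Second, the Gaussian problem is reduced by two applications of the convex Gaussian min-max theorem (CGMT) \cite{Gordon,TOH}, each with its own compactness and concentration arguments. Third, $\ell_1$ is reached from the elastic net by an infinite iteration and a further restricted isometry argument.

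{\bf Contributions}: We replace the first two parts by one elementary result, Theorem~\ref{thm:elim}. A Newton step shows that one more sample raises the optimal cost by about $Q/(2(1+\chi))$, where $Q$ is the test error and $\chi$ is a normalized trace of the inverse Hessian. This holds whether or not the sample is Gaussian. The max-min structure of the answer then comes from the identity
\begin{equation}\label{eq:key}
\frac{Q}{2(1+\chi)}=\max_{\beta>0}\min_{q>0}\ \frac\beta2\Big(q+\frac Qq\Big)-\frac{\beta^2}{2}(1+\chi).
\end{equation}
No comparison inequality, central limit theorem or sup-norm bound is used, and universality is a consequence of the proof. In the third part, one inequality between two solutions replaces the iteration. We also prove that the optimal point of the scalar problem exists and is unique in the strongly convex case, outside a range of negative perturbations in which it can fail to exist (Remark~\ref{rem:neg}).

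\section{Related Works}

Earlier routes to the theorem keep universality and the Gaussian computation separate. Montanari and Saeed \cite{MS} prove universality without convexity, given a central limit theorem and a delocalized minimizer. Bosch, Panahi and Hassibi \cite{BPH} avoid the central limit theorem for smooth regularizers by a Lindeberg argument in the dual problem, and then apply the CGMT repeatedly. Koehler and Sohn \cite{KS}, working on ellipsoid fitting, observe that for the square loss a Lindeberg step needs only two moments and concentration, with no delocalization. They too evaluate the Gaussian model by the CGMT. Our Lemma~\ref{lem:row} is an expansion of this kind, and the leave-one-out Newton step goes back at least to \cite{EK}.

The work closest in method is that of Zhang, Louart, Tiomoko and Liao \cite{ZLTL}, which follows the non-Gaussian min-max formula proposed in \cite{YLTL}. They interpolate between a non-Gaussian risk minimization problem and a surrogate driven by one Gaussian vector, and our path is essentially theirs. They analyze it through a Gaussian approximation of prediction scores, a Hamilton--Jacobi equation and transport along a calibrated path. Their assumptions exclude the square loss, and their surrogate is still high-dimensional. What we add is a short way to close the interpolation: optimizing over only one of the two variables in \eqref{eq:key} makes the path monotone, and the two choices give opposite inequalities. Choosing parameters along the path is in the spirit of the adaptive interpolation of Barbier and Macris \cite{BM}.

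From \cite{BPOD} we keep the idea of removing the data first and the weights second, with a completed square in between. Recovering statistics by perturbing the objective is as in \cite{HL,BPOD}, and Lemma~\ref{lem:cov} is a well-known linearization (see \cite{HL}). For $\ell_1$, the comparison with an elastic net at a shifted $\lambda$ comes from \cite{PH,BPOD}, and the cone inequality from \cite{CRT}. Apart from the textbook facts in Appendix~\ref{app:tools}, everything we use is proved here.

\section{Random Features Model}

Let $W\in\R^{m\times d}$ and $z_1,\dots,z_n\in\R^d$ have independent standard Gaussian entries. The feature map is $\varphi(z)=\sigma(Wz/\sqrt d)$, the matrix $X\in\R^{n\times m}$ has rows $\varphi(z_i)^T$, and $R=\E_z[\varphi(z)\varphi(z)^T]$. The labels are $y=X\theta^*/\sqrt m+\epsilon$, with independent noise $\epsilon$. Writing $e=\theta-\theta^*$, the training error and the mean squared error on a new sample are
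\[
\Etr(\theta)=\frac1{2n}\Big\|\epsilon-\frac{Xe}{\sqrt m}\Big\|^2+\frac{r(\theta)}m,
\qquad
\Egen(\theta)=\se^2+\frac{e^TRe}{m}.
\]
We put $\gamma=m/n$, $\eta=n/d$ and $\delta=m/d$.\footnote{These are the conventions used in the formulas and proofs of \cite{BPOD}. Its list of assumptions prints $\gamma=n/m$, and its first definition of $\Egen$ carries an extra factor $1/2$.} For a standard normal $Y$, let $\rho_1=\E[Y\sigma(Y)]$ and $\rho_*^2=\E[\sigma(Y)^2]-\rho_1^2$.

\section{Main Results}

\subsection{Overview of Main Results}

Given a test function $h$ and $\tau=(\tau_1,\tau_2)$, the RF problem is
\[
P_1(\tau)=\min_\theta\ \Etr(\theta)+\frac{\tau_1}m e^TRe+\frac{\tau_2}m h(\theta).
\]
The Gaussian problem $P_2(\tau)$ and its errors are defined in the same way from the features $\rho_1Wz/\sqrt d+\rho_*z'$, with an independent $z'\sim\mathcal N(0,I_m)$. Their covariance is $\tilde R=\rho_1^2WW^T/d+\rho_*^2I$. We write $\hat\theta_1,\hat\theta_2$ for the minimizers at $\tau=0$.

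For the scalar problem, let $\phi\sim\mathcal N(0,I_m)$, let $f(e)=(r+\tau_2h)(\theta^*+e)$, and set
\begin{gather}
a=\frac\beta q+2\tau_1,\qquad c_1=\frac{a^2\rho_1^2\xi}{2t}+\frac{a\rho_*^2}2,\qquad c_2=\sqrt{a^2\rho_1^2\xi^2\eta+\beta^2\rho_*^2},\notag\\
\psi=\frac1m\E\min_e\big\{c_1\|e\|^2+c_2\sqrt\gamma\,\phi^Te+f(e)\big\}
+\frac{\beta q}2+\frac{\beta\se^2}{2q}-\frac{\beta^2}2-\frac{\beta^2}{2a\eta}
+\frac{\xi t}2+\frac{\xi\beta^2}{2t\eta}-\frac{a\xi^2}2,\label{eq:psi}\\
P_3(\tau)=\sup_{\beta>0}\ \inf_{q>0:\,a>0}\ \sup_{\xi>0}\ \inf_{t>0}\ \psi.\notag
\end{gather}
Completing the square in $e$ gives the Moreau envelope form of $\psi$ used in \cite{BPOD}. The condition $a>0$ is automatic for $\tau_1\ge0$, and Remark~\ref{rem:neg} shows that it changes nothing for $\tau_1<0$. An \emph{optimal point} $(\tilde\beta,\tilde q,\tilde\xi,\tilde t)$ is one that attains the four extrema in turn. With $c_1,c_2$ evaluated at the optimal point for $\tau=0$, the predictions are
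\[
\tilde{\mathcal E}_{train}=P_3(0),\qquad
\tilde{\mathcal E}_{gen}=\se^2+\partial_{\tau_1}P_3(0),\qquad
\hat\theta_3=\mathrm{prox}_{\frac1{2c_1}r}\Big(\theta^*-\frac{c_2\sqrt\gamma}{2c_1}\phi\Big).
\]
Our goal is to show that the three problems have asymptotically the same values, errors and statistics $h/m$.

\subsection{Assumptions}

\begin{itemize}
\item[A1] The regularizer is $r(\theta)=\sum_jr_j(\theta_j)$, and one of two cases holds.
\begin{itemize}
\item Case A: There is $\mu>0$ such that, for every $\varepsilon>0$, each $r_j$ is within $\varepsilon$ in sup norm of a $\mu$-strongly convex function whose third derivative is bounded by a constant $L_\varepsilon$.
\item Case B: $r(\theta)=\lambda\|\theta\|_1$ with $\lambda>0$.
\end{itemize}
\item[A2] The test function is $h(\theta)=\sum_jh_0(\theta_j)$, where $h_0'$ is $l$-Lipschitz.
\item[A3] The $\epsilon_i$ are i.i.d.\ and centered, with variance $\se^2>0$ and finite fourth moment.
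\item[A4] The dimensions tend to infinity with $\gamma$ and $\eta$ fixed.
\item[A5] The vector $\theta^*$ is deterministic, and $\nabla h(\theta^*)$ and some subgradient of $r$ at $\theta^*$ have norm $O(\sqrt m)$.
\item[A6] The activation $\sigma$ is odd, Lipschitz and nonlinear. In particular, $\rho_*>0$.
\end{itemize}
Assumptions A1, A2, A5 and A6 are implied by their counterparts in \cite{BPOD}, since an independent random $\theta^*$ that satisfies A5 with high probability is handled by conditioning. Case~A includes the elastic net, as one sees by mollifying $|x|$. The condition $\se>0$ is implicit in \cite{BPOD}, whose proof bounds $1/q$ by $1/\se$. Appendix~\ref{app:noiseless} treats $\se=0$ in Case~A; we make no claim for $\se=0$ in Case~B.

The first two constants below are those of \cite{BPOD}:
\[
\tau_1^*=\frac{\mu/8}{\rho_1^2(1+2\sqrt\delta)^2+\rho_*^2},\qquad
\tau_2^*=\frac\mu{4l},\qquad
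\tau_0=\frac{\mu}{2\mu+4\gamma(\rho_1^2+\rho_*^2)}.
\]

\subsection{Eliminating a Random Design}

Fix constants $K,L$ and let $1/K\le N/m\le K$. Consider the following mutually independent data.
\begin{itemize}
\item The rows are $x_i=\Phi(z_i)/\sqrt m\in\R^m$ for $i\le N$. The $z_i$ are i.i.d.\ standard Gaussian vectors, $\Phi$ is $K$-Lipschitz, and $\Phi(z_i)$ has mean zero and covariance $\Sigma$.
\item The noise variables $\epsilon_i$ are i.i.d.\ and centered, with variance $s^2\ge1/K$ and $\E\epsilon_i^4\le K$.
\item The penalty is $F(e)=F_0(e)+b\,\phi^Te$, with $|b|\le K$ and $\phi\sim\mathcal N(0,I_m)$. Its deterministic part $F_0(e)=e^TAe+\sum_jf_j(e_j)$ is $\nu$-strongly convex with $\nu\ge1/K$, and satisfies $F_0(0)-\min F_0\le Km$ and $|f_j'''|\le L$.
\end{itemize}
With $Q(e)=s^2+e^T\Sigma e/m$ and an independent $g\sim\mathcal N(0,\Sigma)$, define
\begin{align}
P&=\E_\phi\min_e\Big\{\frac1{2N}\sum_{i\le N}(\epsilon_i-x_i^Te)^2+\frac{F(e)}m\Big\},\notag\\
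V(\beta,q)&=\frac{\beta q-\beta^2}2+\E_{g,\phi}\min_e\Big\{\frac\beta{2q}Q(e)-\frac{\beta\,g^Te}{\sqrt{Nm}}+\frac{F(e)}m\Big\}.\label{eq:V}
\end{align}

\begin{theorem}\label{thm:elim}
The function $V$ has a unique saddle point in $(0,\infty)^2$, and its value there satisfies
\[
\E|P-\val V|\le C(K,L)/\sqrt m .
\]
Moreover, $V$ has the following properties.
\begin{itemize}
\item[(V1)] $V+\beta^2/2$ is concave in $\beta$, and $V-\frac\beta2(q+s^2/q)$ is convex and nonincreasing in $q$.
\item[(V2)] The saddle point lies in a compact subset of $(0,\infty)^2$ that depends only on $K$. On each compact subset, $\nabla V$ is bounded and Lipschitz, with constants depending only on the subset and $K$.
\item[(V3)] $\beta\,\partial_\beta V+q\,\partial_qV\ge\beta q-\beta^2\big(1+\tr\Sigma/(N\nu)\big)$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:smooth}
Changing each $f_j$ by $\varepsilon$ in sup norm changes $P$ and $V$ by at most $\varepsilon$, and (V1)--(V3) do not involve $L$. The theorem therefore extends to penalties that are uniformly approximable as in A1, with the bound replaced by $\E|P-\val V|\le2\varepsilon+C(K,L_\varepsilon)/\sqrt m$. Hence $\E|P-\val V|\to0$ for them too.
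\end{remark}

\subsubsection{Proof Sketch of Theorem \ref{thm:elim}}
We move from $V$ to $P$ by adding rows while fading out the terms of \eqref{eq:V} that contain $\beta$. The rows add cost at the rate on the left of \eqref{eq:key}. The fading terms remove cost at the rate given by the objective on the right. So the total rises if we keep minimizing over $q$, and falls if we keep maximizing over $\beta$. This places $\E P$ between $\max\min V$ and $\min\max V$, which are equal. Appendix~\ref{app:elim} has the details.

\subsection{Random Features and the Scalar Problem}

The next result contains Theorems 4 and 5 and Corollary 1 of \cite{BPOD}.

\begin{theorem}\label{thm:main}
Assume A1 (Case A) and A2--A6, and let $|\tau_1|\le\tau_1^*$ and $|\tau_2|\le\tau_2^*$.
\begin{itemize}
\item[(a)] $P_1(\tau)-P_2(\tau)\toP0$.
\item[(b)] If $P_3(\tau)$ has an optimal point, then $P_1(\tau)-P_3(\tau)\toP0$. It has exactly one whenever $\tau_1>-\tau_0$.
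\item[(c)] $P_3$ is differentiable at $0$, with $\tilde{\mathcal E}_{gen}=\tilde q^{\,2}$, and for $i=1,2$,
\[
\Big(\Etr(\hat\theta_i),\ \Egen(\hat\theta_i),\ \frac{h(\hat\theta_i)}m\Big)
-\Big(\tilde{\mathcal E}_{train},\ \tilde{\mathcal E}_{gen},\ \frac{h(\hat\theta_3)}m\Big)\toP0 .
\]
\end{itemize}
\end{theorem}

\begin{remark}[Negative $\tau_1$]\label{rem:neg}
At $a=0$ the function $\psi$ is undefined. For $a<0$ we have $|a|\le2\tau_1^*$, so the minimand in \eqref{eq:psi} is $\mu/2$-strongly convex. Up to a term free of $\xi$ and $t$, this gives $\psi\ge|a|\xi^2/2-\gamma c_2^2/\mu\ge|a|\xi^2/4$. The supremum over $\xi$ is then infinite, so such $q$ play no role.

In \cite{BPOD} an optimal point is taken to exist for every $\tau$, and (b) makes this hypothesis explicit. It cannot be dropped. Take $\theta^*=0$, $r=\mu\|\theta\|^2/2$ and $\tau=(-1,0)$, with $\mu$ so large that $\tau_1^*\ge1$. The choice $\theta=0$ gives $P_1\le\se^2/2+o_P(1)$. On the other hand, $a>0$ means $\beta/q>2$, and $\xi=\beta/(a\sqrt\eta)$ gives $\psi\ge\se^2-C\beta^2$ for all $q$ and $t$. Hence $P_3\ge\se^2$.
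\end{remark}

\subsubsection{Proof Sketch of Theorem \ref{thm:main}}
Given $W$, Theorem~\ref{thm:elim} applies directly to $P_1$ and to $P_2$, with asymptotically the same function $V$. This $V$ is itself a least squares problem with design $W^T$, and a second application turns it into $\psi$. Part (c) follows by differentiating in $\tau$. Appendix~\ref{app:main} has the details.

\subsection{Results for $\ell_1$ Regularization}

In Case B we have $\mu=0$, so the range of $\tau$ reduces to $\tau=0$, and parts (a) and (b) are contained in (c). As in \cite{BPOD}, sparsity is measured at the optimal point of $P_3(0)$ by $M_0=\frac1m\sum_j\mathbb P(\hat\theta_{3,j}\ne0)$.

\begin{theorem}\label{thm:l1}
Assume A1 (Case B) and A2--A6. There is $\rho>0$, depending only on the activation, $\gamma$ and $\eta$, with the following property. If $P_3(0)$ has an optimal point with $M_0<\rho$, then Theorem~\ref{thm:main}(c) holds for every choice of minimizers, with differentiability understood as existence of the right derivative in $\tau_1$.
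\end{theorem}

\subsubsection{Proof Sketch of Theorem \ref{thm:l1}}
We lower $\lambda$ by $\kappa$ and add a ridge term of strength $\kappa^2$. Theorem~\ref{thm:main} describes the new solution and shows that it is nearly sparse. The sum of the two optimality conditions shows that an $\ell_1$ solution has almost the same fitted values, and an $\ell_1$ norm that is hardly larger. The two solutions are therefore close. Appendix~\ref{app:l1} has the details.

\section{Conclusion}

The four scalars in the learning curves of \cite{BPOD} are two copies of the pair in \eqref{eq:key}, one for the data and one for the weights. The square loss makes the cost of a new sample depend on its law only through two moments, and separability makes the error of the Newton step negligible. These two facts give universality and the formula together.

\appendix

\section{Standard Tools}\label{app:tools}

The letter $C$ denotes constants that depend only on the constants in the hypotheses, and ``w.h.p.'' means with probability tending to one. We use the following facts. See \cite[Chapters 3 and 5]{BLM} for the inequalities in (T1) and (T2), and \cite[Corollary 5.35 and Remark 5.40]{Ver} for (T3).
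\begin{itemize}
\item[(T1)] If $z$ is standard Gaussian and $U$ is locally Lipschitz, then $\Var U(z)\le\E\|\nabla U(z)\|^2$ (Poincar\'e). If $U$ is $K$-Lipschitz, then $U(z)-\E U(z)$ is $K$-sub-Gaussian. For $g\sim\mathcal N(0,\Sigma)$ and a Lipschitz vector field $v$, we have $\E\,g^Tv(g)=\E\tr(\Sigma\nabla v(g))$ (Stein).
\item[(T2)] If $Z$ is a function of independent variables and $Z_i$ does not depend on the $i$th, then $\Var Z\le\sum_i\E(Z-Z_i)^2$ (Efron--Stein).
\item[(T3)] Let $M\in\R^{N\times k}$ have independent $K$-sub-Gaussian rows with second moment matrix $\Sigma$. With probability at least $1-2\exp(-c_Kx^2)$, we have $\|M^TM/N-\Sigma\|\le\max(\iota,\iota^2)$, where $\iota=(C_K\sqrt k+x)/\sqrt N$. Also $\|W\|\le\sqrt d+2\sqrt m$ w.h.p.
\item[(T4)] If $H$ is $\nu$-strongly convex with minimizer $\hat e$, and $v\in\partial H(e)$, then $\|e-\hat e\|\le\|v\|/\nu$ and $H(e)-\min H\le\|v\|^2/(2\nu)$. A continuous concave--convex function on a compact rectangle has a saddle point (minimax theorem). A minimum with a unique, continuously varying minimizer is differentiated in a parameter by holding the minimizer fixed (envelope theorem).
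\end{itemize}
We also need the familiar form of the envelope theorem for saddle points.

\begin{lemma}\label{lem:saddle}
Let $\Psi,\Psi'$ be continuous and concave--convex on a closed square, with $|\Psi-\Psi'|\le\varepsilon$ and with saddle points $(x,y)$ and $(x',y')$. If $\Psi$ is $c$-strongly concave--convex, then $(x-x')^2+(y-y')^2\le4\varepsilon/c$ and
\[
(\Psi'-\Psi)(x,y')\le\val\Psi'-\val\Psi\le(\Psi'-\Psi)(x',y).
\]
Hence, in a $C^1$ family of strongly concave--convex functions, an interior saddle point moves continuously, and the value is differentiated by holding the saddle point fixed.
\end{lemma}
\begin{proof}
We have $\frac c2[(x-x')^2+(y-y')^2]\le\Psi(x,y')-\Psi(x',y)\le\Psi'(x,y')-\Psi'(x',y)+2\varepsilon\le2\varepsilon$. For the display, subtract $\Psi(x,y')\ge\val\Psi\ge\Psi(x',y)$ from $\Psi'(x,y')\le\val\Psi'\le\Psi'(x',y)$.
\end{proof}

\section{Proof of Theorem \ref{thm:elim}}\label{app:elim}

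By (T1), $\|\Sigma\|\le K^2$, and $v^Tx_i$ is $(K\|v\|/\sqrt m)$-sub-Gaussian for every fixed $v$.

\begin{lemma}[The cost of one row]\label{lem:row}
Let $H$ be a deterministic $(1/C)$-strongly convex function that is the sum of a quadratic polynomial and a separable function with third derivatives bounded by $C$. Let $\hat e$ be its minimizer, and put $G=\nabla^2H(\hat e)^{-1}$, $\chi=\tr(\Sigma G)/m$ and $\Lambda=1+\|\hat e\|/\sqrt m$. If $(\epsilon,x)$ is distributed as $(\epsilon_1,x_1)$ and $H'(e)=H(e)+\frac12(\epsilon-x^Te)^2$, then
\[
\E[\min H'-\min H]=\frac{Q(\hat e)}{2(1+\chi)}+O\Big(\frac{\Lambda^4}{\sqrt m}\Big).
\]
\end{lemma}
\begin{proof}
Put $w=\epsilon-x^T\hat e$, so that $\E w^2=Q(\hat e)$ and $\E w^4\le C\Lambda^4$. Taylor's formula gives
\[
H'(\hat e+v)-\min H=\tfrac12v^TG^{-1}v+\tfrac12(w-x^Tv)^2+T(v),
\]
where $|T(v)|\le C\|v\|_3^3$ and $\|\nabla T(v)\|^2\le C\|v\|_4^4$ by separability. The quadratic part is minimized at $v=wGx/(1+x^TGx)$. There $\nabla H'(\hat e+v)=\nabla T(v)$, so (T4) gives
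\[
\Big|\min H'-\min H-\frac{w^2}{2(1+x^TGx)}\Big|\le C\big(\|v\|_3^3+\|v\|_4^4\big).
\]
Each $(Gx)_j$ is $(C/\sqrt m)$-sub-Gaussian and independent of $\epsilon$. Hence $\E v_j^4\le C\Lambda^4/m^2$, and the right side has mean at most $C\Lambda^4/\sqrt m$. Finally, $\E\,x^TGx=\chi$, and Poincar\'e gives $\Var(x^TGx)\le4K^2\E\|Gx\|^2/m\le C/m$. By Cauchy--Schwarz, replacing $x^TGx$ by $\chi$ costs at most $C\Lambda^2/\sqrt m$.
\end{proof}

\paragraph{Step 1: The interpolation.}
For $u\in[0,1]$, $\beta\ge0$, $q>0$ and $0\le k\le N$, let
\[
H_k(e)=\frac12\sum_{i\le k}(\epsilon_i-x_i^Te)^2+(1-u)\frac{N\beta}{2q}Q(e)-c\,g^Te+\frac NmF(e),
\qquad c=\beta\sqrt{(1-u)N/m}.
\]
Let $e_k$ be its minimizer, $Q_k=Q(e_k)$ and $\chi_k=\tr(\Sigma\,\nabla^2H_k(e_k)^{-1})/m$. Round $uN$ independently at random to a neighboring integer $J$ with $\E J=uN$, and set
\[
V_u(\beta,q)=(1-u)\frac{\beta q-\beta^2}2+\frac1N\E\min H_J,\qquad \bar Q=\E Q_J,\qquad\bar\chi=\E\chi_J .
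\]
Then $V_0=V$ and $V_1=\E P$. Our hypotheses give $F_0(e)-F_0(0)\ge\nu\|e\|^2/4-2Km$, and $Q(e)\ge Q(0)$. So $H_k(e_k)\le H_k(0)$ implies
\begin{equation}\label{eq:apriori}
\|e_k\|^2\le C\big(m+\|\epsilon\|^2+\|\phi\|^2+\beta^2\|g\|^2\big).
\end{equation}
In particular $s^2\le\bar Q\le C(1+\beta^2)$, and $\|e_k\|/\sqrt m$ has a bounded fourth moment for bounded $\beta$. Strong convexity gives $0\le\bar\chi\le\tr\Sigma/(N\nu)$.

The quantity $\frac1N\E\min H_k$ depends on $(u,\beta,q)$ through $(1-u)\beta/q$ and $(1-u)\beta^2$. By the envelope theorem, its derivative in the first of these is $\frac12\E Q_k$. The Jacobian of $e_k$ in $g$ is $c\,\nabla^2H_k(e_k)^{-1}$, so Stein's identity gives $\E\,g^Te_k=cm\,\E\chi_k$. The derivative in the second is therefore $-\frac12\E\chi_k$. With
\[
\Gamma=\frac\beta2\Big(q+\frac{\bar Q}q\Big)-\frac{\beta^2}2(1+\bar\chi),
\]
we obtain
\begin{gather}
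\partial_qV_u=(1-u)\frac\beta2\Big(1-\frac{\bar Q}{q^2}\Big),\qquad
\partial_\beta V_u=(1-u)\Big[\frac12\Big(q+\frac{\bar Q}q\Big)-\beta(1+\bar\chi)\Big],\label{eq:grad}\\
\partial_uV_u=\E[\min H_{k+1}-\min H_k]-\Gamma\qquad\text{for }k<uN<k+1.\label{eq:du}
\end{gather}

\paragraph{Step 2: The saddle point.}
No constant in this step depends on $L$. Property (V1) holds because the minimand in \eqref{eq:V} is affine in $\beta$, and $e^T\Sigma e/q$ is jointly convex in $(e,q)$ and nonincreasing in $q$. In the same way, $V_u$ is $(1-u)$-strongly concave in $\beta$. For $u<1$, the sign of $\partial_qV_u$ and the value of $\partial_\beta V_u$ at $\beta=0$ now show that
\begin{equation}\label{eq:range}
\arg\min_qV_u(\beta,q)\subset[s,C(1+\beta)]\ \text{ for }\beta>0,\qquad
\arg\max_\beta V_u(\beta,q)\subset(0,q+C/q].
\end{equation}
Take a saddle point $(\beta_*,q_*)$ of $V$ on $[0,\beta_0]\times[s,C(1+\beta_0)]$. Then $\beta_*>0$, and $q_*$ minimizes $V(\beta_*,\cdot)$ globally. Since $V(0,\cdot)$ is a constant $v_0$,
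\[
v_0\le V(\beta_*,q_*)\le V(\beta_*,1)\le v_0+C\beta_*-\beta_*^2/2 .
\]
So $\beta_*\le2C$, and for $\beta_0>2C$ this is a saddle point on $(0,\infty)^2$. It is unique by (V1), and \eqref{eq:grad} gives $\beta_*=q_*/(1+\bar\chi)\ge1/C$. By the envelope theorem, $\nabla V$ is expressed through $\E Q(e_0)$ and $\E\,g^Te_0/m$. By (T4), $e_0/\sqrt m$ is locally Lipschitz in $(\beta,q)$ as an element of $L^2$. This proves (V2), and (V3) is immediate from \eqref{eq:grad}.

\paragraph{Step 3: The derivative in $u$.}
By Lemma~\ref{lem:row}, applied conditionally on $\phi$ and the other rows, replacing one $\epsilon_i$ by an $\mathcal N(0,s^2)$ variable changes $N\E P$ by $O(m^{-1/2})$. In computing $\E P$ we may therefore assume Gaussian noise. We claim that, uniformly for bounded $\beta$,
\begin{equation}\label{eq:rate}
\partial_uV_u=\frac{\bar Q}{2(1+\bar\chi)}-\Gamma+O(m^{-1/2}).
\end{equation}
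By \eqref{eq:du}, Lemma~\ref{lem:row} and Cauchy--Schwarz, it suffices to show that
\begin{equation}\label{eq:conc}
\E|Q_{k+1}-Q_k|+\E|\chi_{k+1}-\chi_k|+(\Var\chi_k)^{1/2}\le C/\sqrt m .
\end{equation}
Let $H,H'$ be two of our objectives with the same $(u,\beta,q)$. Denote their matrices of rows $x_i^T$ by $B,B'$ and their minimizers by $e,e'$. The resolvent identity, the bound $|f_j'''|\le L$ and (T4) give
\begin{equation}\label{eq:lip}
|\chi-\chi'|\le\frac C{\sqrt m}\big(\|B^TB-B'^TB'\|_F+\|e-e'\|\big),\qquad\|e-e'\|\le C\|\nabla H'(e)\|.
\end{equation}
When row $k+1$ is added, the Frobenius norm is $\|x_{k+1}\|^2$ and $\|\nabla H'(e)\|=|\epsilon_{k+1}-x_{k+1}^Te_k|\,\|x_{k+1}\|$. Both are bounded in $L^2$. Since also $|Q(e)-Q(e')|\le C\|e-e'\|\,\|e+e'\|/m$, the first two terms in \eqref{eq:conc} are as claimed.

For the third term, view $\chi_k$ as a function of the standard Gaussian vector that generates the rows, $\epsilon$, $g$ and $\phi$. In this vector, $B$ is $(K/\sqrt m)$-Lipschitz in Frobenius norm, and $\epsilon,g,\phi$ are $C$-Lipschitz. The rows contribute $B^T(Be-\epsilon)$ to $\nabla H$, so \eqref{eq:lip} gives
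\[
\|\nabla\chi_k\|\le\frac C{\sqrt m}\,(1+\|B\|)\Big(1+\frac{\|\epsilon\|+\|e_k\|}{\sqrt m}\Big).
\]
By (T3), $\E\|B\|^4\le C$. Poincar\'e now gives $\Var\chi_k\le C/m$, which proves \eqref{eq:rate}.

\paragraph{Step 4: Two monotone paths.}
Consider the functions $u\mapsto\min_qV_u(\beta_*,q)$ and $u\mapsto\max_\beta V_u(\beta,q_*)$. Both start at $\val V$ and end at $\E P$. By \eqref{eq:range} and \eqref{eq:rate} they are Lipschitz, and at almost every $u$ their derivative is $\partial_uV_u$ evaluated at the optimizer. By \eqref{eq:grad},
\begin{align*}
\partial_qV_u=0&\quad\Longrightarrow\quad\Gamma=\beta\sqrt{\bar Q}-\frac{\beta^2}2(1+\bar\chi)\le\frac{\bar Q}{2(1+\bar\chi)},\\
\partial_\beta V_u=0&\quad\Longrightarrow\quad\Gamma=\frac{(q+\bar Q/q)^2}{8(1+\bar\chi)}\ge\frac{\bar Q}{2(1+\bar\chi)}.
\end{align*}
So the first function has derivative at least $-C/\sqrt m$, and the second has derivative at most $C/\sqrt m$. Hence $|\E P-\val V|\le C/\sqrt m$.

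Return to the original noise. Deleting row $i$ lowers $NP$ by an amount between $0$ and $\frac12\E_\phi(\epsilon_i-x_i^Te^{(i)})^2$, where $e^{(i)}$ is the minimizer without that row. This has a bounded second moment, so $\Var P\le C/m$ by (T2). \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{lemma}\label{lem:cov}
We have $\|R-\tilde R\|\toP0$.
\end{lemma}
\begin{proof}
Let $w_j$ be the rows of $W$ and $\alpha_j=\|w_j\|/\sqrt d$. The variables $Y_j=w_j^Tz/\|w_j\|$ are standard normal, with correlations $c_{jk}$. W.h.p., all $|\alpha_j-1|$ and all $|c_{jk}|$ with $j\ne k$ are at most $C\sqrt{(\log m)/m}$. Write $\sigma(\alpha_jY)=b_j\alpha_jY+\pi_j(Y)$ with $\E[Y\pi_j(Y)]=0$. Since $\sigma$ is Lipschitz, $b_j\to\rho_1$ and $\E\pi_j^2\to\rho_*^2$ uniformly in $j$. Since $\pi_j$ is odd, its Hermite expansion starts at degree three. Hence $\E[\pi_j(Y_j)Y_k]=0$ and $|\E[\pi_j(Y_j)\pi_k(Y_k)]|\le C|c_{jk}|^3$. So $R$ differs from $\diag(b_j)\,WW^T\diag(b_j)/d+\diag(\E\pi_j^2)$ by a matrix of norm at most $Cm\,((\log m)/m)^{3/2}\to0$.
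\end{proof}

\subsection{Eliminating the Data}

Condition on $W$. W.h.p.\ both feature maps are $C$-Lipschitz, and $\|\tilde R\|\le\mu/(8\tau_1^*)$ by (T3). Both maps are centered, because $\sigma$ is odd. The function $f$ is $3\mu/4$-strongly convex, and mollifying $h_0$ shows that it is approximable as in A1. So $f+\tau_1e^T\tilde Re$ is $\mu/2$-strongly convex, and $f+\tau_1e^TRe$ is $\mu/4$-strongly convex by Lemma~\ref{lem:cov}. The bound on $F_0(0)-\min F_0$ follows from A5 and (T4). Thus Theorem~\ref{thm:elim} and Remark~\ref{rem:smooth} apply to $P_1$ and $P_2$, with $N=n$ and $b=0$.

From now on, $V$ is the function \eqref{eq:V} for $P_2$. The function for $P_1$ has $R$ in place of $\tilde R$. Generate the two vectors $g$ from one standard Gaussian vector. By \eqref{eq:apriori} and $\|R^{1/2}-\tilde R^{1/2}\|\le\|R-\tilde R\|^{1/2}$, the two functions differ by $o_P(1)$ uniformly on compact sets. By (V2),
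\begin{equation}\label{eq:first}
P_i(\tau)-\val V\toP0\qquad(i=1,2).
\end{equation}
This proves (a).

\subsection{Eliminating the Weights}\label{app:weights}

Fix $(\beta,q)$ in the cone $\Omega=\{\beta>0,\ q>0,\ a>0\}$. Write $g=\rho_1W\phi'/\sqrt d+\rho_*\phi$, with independent standard Gaussian $\phi'$ and $\phi$. Completing the square in \eqref{eq:V} gives
\[
V(\beta,q)=p+\frac1a\,\E_{\phi',\phi}\min_e\Big\{\frac1{2d}\Big\|\frac{\beta\phi'}{\sqrt\eta}-\frac{a\rho_1W^Te}{\sqrt m}\Big\|^2
+\frac am\Big(f(e)+\frac{a\rho_*^2}2\|e\|^2-\beta\rho_*\sqrt\gamma\,\phi^Te\Big)\Big\},
\]
where $p=\frac{\beta q}2+\frac{\beta\se^2}{2q}-\frac{\beta^2}2-\frac{\beta^2}{2a\eta}$. This is the problem of Theorem~\ref{thm:elim} with $N=d$, $\Phi(z)=a\rho_1z$ and $s^2=\beta^2/\eta$. Let $V'$ be its function \eqref{eq:V}. In $V'(a\xi,t)/a$, the quadratic terms add up to $c_1\|e\|^2/m$, and the two Gaussian linear terms add up in law to $c_2\sqrt\gamma\,\phi^Te/m$. Therefore
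\[
\psi=p+V'(a\xi,t)/a .
\]
So $\psi$ has a unique saddle point in $(\xi,t)$. Calling its value $D(\beta,q)$, we have $P_3=\sup_\beta\inf_qD$ over $\Omega$, and
\begin{equation}\label{eq:second}
V(\beta,q)-D(\beta,q)\toP0\qquad\text{for every }(\beta,q)\in\Omega .
\end{equation}
The function $\psi$ is $C^1$ by the envelope theorem. By Lemma~\ref{lem:saddle}, $D$ is $C^1$ in $(\beta,q,\tau)$, and its derivatives are those of $\psi$ at this saddle point.

\subsection{The Optimal Point and the Value}\label{app:value}

We transfer the properties of $V$ to $D$ by \emph{replication}. Fix $m$ and $\theta^*$, multiply $n,m,d$ by $k$, and repeat every pair $(r_j,\theta_j^*)$ $k$ times. This changes neither $\psi$ nor any constant. By \eqref{eq:second} with $k\to\infty$, the fixed function $D$ is a limit of functions $V$ on a countable dense subset of $\Omega$, almost surely along a subsequence. By (V2) and Arzel\`a--Ascoli, a further subsequence converges locally in $C^1$ on $(0,\infty)^2$. Hence $D$ extends to $(0,\infty)^2$, has a unique saddle point $(\beta_*,q_*)$, and satisfies (V1) and (V2) with the same constants. Since $\tr\tilde R/m\toP\rho_1^2+\rho_*^2$ and $\nu=\mu/2$, property (V3) becomes
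\begin{equation}\label{eq:ray}
\beta\,\partial_\beta D+q\,\partial_qD\ge\beta q-\beta^2/(2\tau_0).
\end{equation}

Suppose $\tau_1>-\tau_0$. By \eqref{eq:ray}, $\beta_*\ge2\tau_0q_*$, and $D$ is nondecreasing along the ray $\beta=2\tau_0q$. The saddle point and the ray both lie in $\Omega$. For any $\beta>0$, the choice $q=\min\{q_*,\beta/(2\tau_0)\}$ is therefore admissible and gives $D(\beta,q)\le\max D(\cdot,q_*)=D(\beta_*,q_*)$. So the saddle point is optimal.

Conversely, for any $\tau_1$, an optimal $(\tilde\beta,\tilde q)$ is a critical point of $D$. Indeed, $\partial_qD=0$ there. By strict convexity in $q$ and the envelope theorem, $\partial_\beta D$ is the derivative of $\inf_qD$ at its maximum, so it vanishes too. By (V1), $(\tilde\beta,\tilde q)$ is the saddle point. Thus the optimal point is unique, it lies in a fixed compact set, and the four partial derivatives of $\psi$ vanish there.

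By (V2), \eqref{eq:second} and a finite net, $V-D$ and its gradient tend to zero in probability, uniformly on the intersection of $\Omega$ with any compact subset of $(0,\infty)^2$. So $V(\tilde\beta,\tilde q)-P_3\toP0$ and $\nabla V(\tilde\beta,\tilde q)\toP0$. Since $V$ is concave--convex with a bounded saddle point, its tangent lines give $|\val V-V(\tilde\beta,\tilde q)|\le C\|\nabla V(\tilde\beta,\tilde q)\|$. With \eqref{eq:first}, this proves (b).

\subsection{Generalization Error and Test Functions}\label{app:obs}

By Lemma~\ref{lem:saddle}, $\nabla P_3(0)$ exists and equals $\nabla_\tau\psi$ at the optimal point. The function $\psi-\frac\beta2(q+\se^2/q)$ depends on $(q,\tau_1)$ only through $a$. So the equation $\partial_q\psi=0$ reads $\partial_{\tau_1}\psi=q^2-\se^2$, and
\begin{equation}\label{eq:gradP3}
\nabla P_3(0)=\big(\tilde q^{\,2}-\se^2,\ \E h(\hat\theta_3)/m\big).
\end{equation}
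Let $Z=(\Egen(\hat\theta_i)-\se^2,\ h(\hat\theta_i)/m)$. By \eqref{eq:apriori}, $\|\hat\theta_i-\theta^*\|\le C\sqrt m$ w.h.p. By A2 and A5, $m$ times the objective of $P_i(\tau)$ then has a subgradient of norm at most $C\|\tau\|\sqrt m$ at $\hat\theta_i$. By (T4), w.h.p.,
\begin{equation}\label{eq:quad}
P_i(\tau)\ge P_i(0)+\tau^TZ-C\|\tau\|^2 .
\end{equation}
Each $P_i$ is concave in $\tau$. By (b) and replication, so is $P_3$ on $\tau_1>-\tau_0$. Combining this with \eqref{eq:quad} and (b), we get for every fixed small $\tau$
\[
\tau^T\big(Z-\nabla P_3(0)\big)\le C\|\tau\|^2+o_P(1).
\]
Taking $\tau$ in the four coordinate directions shows that $Z-\nabla P_3(0)\toP0$. Finally, $\hat\theta_3$ is $C$-Lipschitz in $\phi$ and $\E\|\nabla h(\hat\theta_3)\|^2\le Cm$, so Poincar\'e gives $\Var(h(\hat\theta_3)/m)\le C/m$. The claim for the training error is (b) at $\tau=0$. This proves (c). \qed

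\subsection{Noiseless Labels}\label{app:noiseless}

This subsection is not used elsewhere. Let $\se=0$, and add Gaussian noise of variance $s^2\le1$. By \eqref{eq:apriori} and (T3), this changes $P_1$ and $P_2$ by at most $Cs$ w.h.p., so (a) holds. Now let $\tau_1>-\tau_0$. The noise changes $D$ to $D^s=D+\beta s^2/(2q)\ge D$. The optimal point of $D^s$ has $q_s\ge s$ and $\beta_s\le C$, since the upper bound on $\beta_*$ in Appendix~\ref{app:elim} does not use a lower bound on $s$. By (V1),
\[
D(\beta_s,q)\ge D^s(\beta_s,\max\{q,s\})-\beta_ss .
\]
So $P_3$ also changes by at most $Cs$, and $P_i(\tau)-P_3(\tau)\toP0$.

By replication and \eqref{eq:quad}, $P_3$ is concave and $P_3(\tau)+P_3(-\tau)\ge2P_3(0)-C\|\tau\|^2$. It is therefore differentiable at $0$, and $Z-\nabla P_3(0)\toP0$ as before. If $\hat\theta_3$ is built from a saddle point $(\tilde\beta,\tilde q)$ of $D$ at $\tau=0$, then $P_3(0,\tau_2)\le\sup_\beta D(\beta,\tilde q)$, with equality at $\tau_2=0$. The two sides have the same derivative there, which is $\E h(\hat\theta_3)/m$ by the envelope theorem.

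\section{Proof of Theorem \ref{thm:l1}}\label{app:l1}

We treat $\hat\theta_1$; the proof for $\hat\theta_2$ is the same. Write $|v|=\|v\|/\sqrt m$, $|v|_1=\|v\|_1/m\le|v|$ and $|v|_X=\|Xv\|/\sqrt{nm}$.

\begin{lemma}\label{lem:RE}
There is $C_0$, depending only on the activation, $\gamma$ and $\eta$, such that w.h.p.\ every $v$ satisfies $|v|_X\le C_0|v|$ and $|v|\le C_0(|v|_X+|v|_1)$.
\end{lemma}
\begin{proof}
Condition on $W$. W.h.p.\ the rows of $X$ are $C$-sub-Gaussian with covariance $R\succeq\rho_*^2I/2$, so (T3) gives the first bound. Apply (T3) also to every set of $k=\lceil\alpha m\rceil$ columns, with $x$ a small multiple of $\sqrt n$. There are at most $(3m/k)^k$ such sets. For a small constant $\alpha$, a union bound gives $|v|_X\ge\rho_*|v|/2$ for all $k$-sparse $v$. Deleting the $k$ largest entries in absolute value of a general $v$ leaves $v'$ with $\|v'\|^2\le\|v\|_1^2/k$. Hence $|v|\le2|v-v'|_X/\rho_*+|v'|\le C_0(|v|_X+|v|_1)$.
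\end{proof}

Set $\rho=\min\{1/4,\ 1/(2\gamma),\ 1/(32C_0^2)\}$. For small $\kappa\ge0$, let
\[
r^\kappa(\theta)=(\lambda-\kappa)\|\theta\|_1+\kappa\|\theta^*\|_1+\tfrac12\kappa^2\|\theta-\theta^*\|^2 ,
\]
and mark the corresponding objects by a superscript $\kappa$. Theorem~\ref{thm:main} applies when $\kappa>0$. Constants below do not depend on $\kappa$.

\paragraph{Step 1: The optimal point lies in a fixed compact set.}
Appendix~\ref{app:weights} needs only that $f+a\rho_*^2\|e\|^2/2$ be strongly convex, and (V1) needs only convexity. Both therefore hold uniformly in $\kappa\ge0$ when $\tau_1\ge0$ and $\tau_2=0$, and (V1) passes to $D$ by replication. As in Appendices~\ref{app:value} and~\ref{app:obs}, the optimal point is a critical point of $\psi$, the pair $(\tilde\beta,\tilde q)$ is the saddle point of $D$, and the right derivative of $P_3$ in $\tau_1$ is $\tilde q^{\,2}-\se^2$. Also $\tilde q\ge\se$ by (V1).

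By Stein's identity, the first term of \eqref{eq:psi} has derivative $-\gamma M_0/(4c_1)$ in $c_2^2$. Dilating $(\xi,t)$, or dilating $(\beta,q)$, leaves $a$ and $c_1$ unchanged. With $\omega=a\xi/t$, stationarity in these two directions reads
\[
\frac{1-\omega}\eta=\frac{\gamma M_0}{2c_1}\,a\rho_1^2\omega,\qquad
1-a=\frac{\gamma M_0}{2c_1}\,a\rho_*^2+\frac{1-\omega}\eta .
\]
Since $2c_1=a\rho_1^2\omega+a\rho_*^2$, we get $\tilde\beta/\tilde q=a=1-\gamma M_0\in[\frac12,1]$. Next, $\hat\theta_{3,j}\ne0$ exactly when $|2c_1\theta_j^*-c_2\sqrt\gamma\phi_j|>\lambda$, and this is least likely when $\theta^*_j=0$. So $M_0<1/4<\mathbb P(|\phi_1|>1)$ forces $\tilde\beta\rho_*\sqrt\gamma\le c_2\sqrt\gamma\le\lambda$. Thus $(\tilde\beta,\tilde q)$ lies in a fixed compact set. By (V2) for $V'$, so does $(\tilde\xi,\tilde t)$.

\paragraph{Step 2: The scalar problems are close.}
On compact sets of the four variables, $c_1$ is bounded below, so the minimizer in \eqref{eq:psi} has $\E|e|^2\le C$. On such sets $\psi$ is therefore $C$-Lipschitz and $|\psi^\kappa-\psi|\le C\kappa$, and so $|D^\kappa-D|\le C\kappa$ on compact sets. Apply Lemma~\ref{lem:saddle} on a square around $(\tilde\beta,\tilde q)$, and then on a square around $(\tilde\xi,\tilde t)$. The first pair moves by $O(\kappa^{1/2})$ and the second by $O(\kappa^{1/4})$. With (T4), this gives
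\begin{equation}\label{eq:scalarclose}
|P_3^\kappa(0)-P_3(0)|+|\tilde q^\kappa-\tilde q|+\big(\E|\hat\theta_3^\kappa-\hat\theta_3|^2\big)^{1/2}\le C\kappa^{1/4}.
\end{equation}

\paragraph{Step 3: The solutions are close.}
By Theorem~\ref{thm:main}(c), $\Egen(\hat\theta_1^\kappa)\le C$ w.h.p. Since $R\succeq\rho_*^2I/2$, also $|\hat\theta_1^\kappa-\theta^*|\le C$. Fix $\zeta>0$ and let $S=\{j:|\hat\theta^\kappa_{1,j}|>\zeta\}$. Apply Theorem~\ref{thm:main}(c) to a smooth $h_0$ with values in $[0,1]$ that vanishes at $0$ and equals $1$ outside $[-\zeta,\zeta]$. By \eqref{eq:scalarclose}, if $\kappa$ is small enough in terms of $\zeta$, then $S$ has at most $2\rho m$ elements w.h.p.

Let $\hat\theta_1$ be any minimizer for $\kappa=0$, and put $\Delta=\hat\theta_1-\hat\theta_1^\kappa$. Test the first-order optimality condition of each solution against the other solution, and add:
\[
|\Delta|_X^2+\kappa\big(|\hat\theta_1|_1-|\hat\theta_1^\kappa|_1\big)\le\frac{\kappa^2}m(\hat\theta_1^\kappa-\theta^*)^T\Delta\le C\kappa^2|\Delta| .
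\]
The bracket on the left is at least $-|\Delta|$. Hence $|\Delta|_X^2\le C\kappa|\Delta|$, and the bracket is at most $C\kappa|\Delta|$. The triangle inequality on $S$ and on its complement gives
\[
|\Delta|_1\le2|\Delta_S|_1+2\zeta+\big(|\hat\theta_1|_1-|\hat\theta_1^\kappa|_1\big)\le2\sqrt{2\rho}\,|\Delta|+2\zeta+C\kappa|\Delta| .
\]
Insert these bounds in Lemma~\ref{lem:RE}. Since $2C_0\sqrt{2\rho}\le1/2$, we obtain $|\Delta|\le C(\kappa+\zeta)$ w.h.p.

On the set $|\theta-\theta^*|\le C$, the functions $\Etr$, $\Egen$ and $h/m$ are w.h.p.\ $C$-Lipschitz for $|\cdot|$, and $r^\kappa/m$ is within $C\kappa$ of $r/m$. By Theorem~\ref{thm:main}(c) for $r^\kappa$ and by \eqref{eq:scalarclose}, their values at $\hat\theta_1$ are within $C(\zeta+\kappa^{1/4})+o_P(1)$ of $P_3(0)$, $\tilde q^{\,2}$ and $\E h(\hat\theta_3)/m$. As in Appendix~\ref{app:obs}, $h(\hat\theta_3)/m$ concentrates at its mean. Letting $\kappa\to0$ and then $\zeta\to0$ completes the proof. \qed

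\end{document}
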